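# A short proof of the consistency of model selection by penalized S-scales

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized S-scale criterion (PSC) compares regression models through an outlier-resistant scale of their residuals. Preminger and Sakata proved its weak and strong consistency in nonlinear regression with dependent, heterogeneous data, allowing unidentified parameters in the larger model. They assume uniform laws of large numbers and growth conditions on the penalty. For models that fit equally well, they add smoothness, identification and score conditions. Their proof differentiates the implicitly defined scale twice and draws on the asymptotic theory of S-estimators.

We give a short, self-contained proof of all four of their general consistency propositions. One deterministic inequality bounds a difference of scales by a difference of average losses, and the scale is never differentiated. Our hypotheses follow from theirs once three conditions that they use tacitly are made explicit: the loss at zero is below its target level, the score variances are bounded, and, for the almost sure rates, the expected loss can be differentiated under the expectation. In the nested case, the smaller model need not be differentiable or identified.

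**Keywords:** S-estimation; robust model selection; partial identification; strong consistency

**JEL classification:** C22, C52

## 1. Introduction

A few atypical observations can determine a least squares fit, and with it the outcome of model selection. The S-estimators of Rousseeuw and Yohai (1984) limit this influence by minimizing a robust residual scale, namely the value of $s$ at which the average of a bounded loss $\rho(\text{residual}/s)$ equals a prescribed level $M$. Preminger and Sakata (2005), henceforth PS, built an information criterion on this scale. Their Propositions 1–4 give conditions under which it selects the better of two models, or the more parsimonious one when the fits are equal. The central result is their Proposition 3, which treats nested models when some parameters of the larger model are unidentified.

Consistency is well understood for criteria built on sample averages. Machado (1993) treats M-estimation, and Sin and White (1996) treat possibly misspecified models with dependent data. Gassiat and van Handel (2013) and Mendes (2026) allow loss of identifiability in likelihood and least squares estimation, respectively. These results do not directly cover the S-scale, which is the root of an equation.

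PS meet this difficulty by expanding the root to second order. They compute its Hessian by implicit differentiation and prove that the Hessian converges uniformly. They then analyze a family of profile estimators indexed by the unidentified parameters, and make a second expansion for the smaller model. Positivity and uniform convergence of the scales, and root-$T$ consistency in identified models, are taken from Sakata and White (2001). We know of no other proof of their results.

Our proof rests on the inequality

$$|S(\theta)-s|\le K\,|h(\theta,s)-M|,$$

where $S(\theta)$ is the residual scale at the parameter $\theta$, and $h(\theta,s)$ is the average loss at a trial scale $s$ in a fixed compact interval. With $s$ equal to the population scale, it gives uniform convergence of the sample scale. With $s$ equal to the minimized sample scale of the larger model, it bounds the gain from overfitting by the excess of an ordinary sample average over its minimum. That excess is quadratic in the estimation error. The Hessian of the scale, the profile estimators, the expansion for the smaller model and the results of Sakata and White all become unnecessary. The weak and strong statements are proved together.

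Several ingredients are familiar. It is classical that an S-estimator is an M-estimator at its own scale (Maronna, Martin and Yohai 2006, Chapter 5). Algorithms such as that of Salibian-Barrera and Yohai (2006) compare two scales through the sign of $h-M$, and our inequality is a quantitative form of that comparison. Uniform bounds and uniform consistency for S-scales appear in Martin and Zamar (1993) and Sakata and White (2001). From PS we retain the linearization of the estimating equations and the covering argument for the score. Like them, we follow Davies (1977, 1987) in viewing the score as a process in the unidentified parameters.

Section 2 sets up the problem. Section 3 treats models that need not be nested, and Section 4 treats nested models with unidentified parameters. Section 5 checks that the propositions of PS follow from ours, and Section 6 concludes. Definitions and proofs are in the appendices.

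## 2. General Framework

Two models, $k=1,2$, compete to explain real random variables $Y_1,\dots,Y_T$. Model $k$ has regression functions $\mu_{k,t}(\theta)$, $\theta\in\Theta_k$, and residuals $u_{k,t}(\theta)=Y_t-\mu_{k,t}(\theta)$.

**Assumption 1**

Each $\Theta_k$ is a compact subset of a Euclidean space. Each random function $\mu_{k,t}$ is jointly measurable and almost surely continuous in $\theta$.

**Assumption 2**

The loss $\rho:\mathbb R\to[0,\infty)$ is an even $C^2$ function with finite supremum $\bar\rho$, and $\rho'(x)>0$ whenever $x>0$ and $\rho(x)<\bar\rho$. The level $M$ satisfies $\rho(0)<M<\bar\rho$.

Thus $x\rho'(x)\ge0$ everywhere, and $\rho(x)\to\bar\rho$ as $|x|\to\infty$. Suppressing the index $T$, put

$$h_k(\theta,s)=\frac1T\sum_{t=1}^T\rho\Big(\frac{u_{k,t}(\theta)}s\Big),\qquad \bar h_k(\theta,s)=E\,h_k(\theta,s).$$

The sample and population S-scales are

$$S_k(\theta)=\inf\{s>0:h_k(\theta,s)<M\},\qquad \bar S_k(\theta)=\inf\{s>0:\bar h_k(\theta,s)<M\}.$$

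Let $\hat S_k$ and $s_k^*$ be their infima over $\Theta_k$, and let $\hat\theta_k$ and $\theta_k^*$ be corresponding minimizers, whose existence is part of Lemma 2 in Appendix B. The selected model $\hat k_T$ minimizes

$$PSC_k=T\log\hat S_k+c_{k,T},$$

where the penalties $c_{k,T}$ may be random.

Every assumption and result below can be read in either of two modes, used consistently throughout.

| | Weak mode | Strong mode |
|---|---|---|
| $O$, $o$, $\to$ | in probability | almost surely |
| "eventually" | with probability tending to one | almost surely, for all large $T$ |
| $r_T$ | $T^{-1/2}$ | $(T^{-1}\log\log T)^{1/2}$ |

## 3. Consistency of the PSC method

We start from

$$PSC_1-PSC_2=T\log(\hat S_1/\hat S_2)-(c_{2,T}-c_{1,T}).\tag{1}$$

When model 2 is better, it suffices that $\hat S_k-s_k^*\to0$ and that the scales stay in a compact subset of $(0,\infty)$. When the fits are equal and model 1 has the smaller penalty, we need only an upper bound on $\hat S_1-\hat S_2$. The following lemma, which involves no asymptotics, serves both purposes.

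**Lemma 1:** *Let Assumption 2 hold, and fix $0<a<b$ and $\eta>0$. There is a constant $K=K(\rho,a,b,\eta)$ with the following property. Let $U$ be any real random variable for which $g(s)=E\rho(U/s)$ satisfies $g(a)\ge M+3\eta$ and $g(b)<M$. Then $S=\inf\{s>0:g(s)<M\}$ lies in $(a,b)$, $g(S)=M$, and*

$$|S-s|\le K\,|g(s)-M|\qquad\text{for all }s\in[a,b].$$

Since $K$ does not depend on the law of $U$, the lemma applies to empirical and population distributions alike. The next assumption supplies common values of $a$, $b$ and $\eta$.

**Assumption 3**

For $k=1,2$:

a) $\lim_{\varepsilon\downarrow0}\sup_{t,\theta}P(|u_{k,t}(\theta)|\le\varepsilon)<1-M/\bar\rho$.

b) $\sup_{t,\theta}E|u_{k,t}(\theta)|<\infty$.

c) $\sup_{\Theta_k\times I}|h_k-\bar h_k|=o(1)$ for every compact interval $I\subset(0,\infty)$.

**Proposition 1:** *Let Assumptions 1–3 hold. If $\liminf_T(s_1^*-s_2^*)>0$ and $c_{k,T}=o(T)$ for $k=1,2$, then $\hat k_T=2$ eventually.*

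For equal fits we need regularity conditions on model 2. We state them once, in a form that also serves Section 4. Write $\Theta_2=A\times B$, with $A$ and $B$ compact, and $\theta=(\alpha,\beta)$, where $\alpha$ collects any unidentified parameters. For an identified model, $A$ is a single point.

Let $\nabla$ denote differentiation in $\beta$, and put $z=(\beta,s)$. Let $Q_1(\alpha,z),\dots,Q_5(\alpha,z)$ be the averages over $t\le T$ of

$$\rho''\,\nabla\mu\nabla\mu^\top,\qquad \rho'\,\nabla^2\mu,\qquad \rho''\,u\,\nabla\mu,\qquad \rho'\,\nabla\mu,\qquad \rho'\,u,$$

where $\mu=\mu_{2,t}(\theta)$, $u=u_{2,t}(\theta)$, and $\rho'$ and $\rho''$ are evaluated at $u/s$. The score and its Jacobian in $z$ are

$$\Psi=\begin{pmatrix}Q_4\\ h_2-M\end{pmatrix}=\begin{pmatrix}-s\nabla h_2\\ h_2-M\end{pmatrix},\qquad J=\begin{pmatrix}Q_2-Q_1/s&-Q_3/s^2\\ -Q_4^\top/s&-Q_5/s^2\end{pmatrix}.\tag{2}$$

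Write $\bar Q_j=EQ_j$ and $\bar J=EJ$.

**Assumption 4**

For all large $T$ there are nonrandom points $z_T(\alpha)=(\beta_T(\alpha),s_2^*)$, $\alpha\in A$, such that:

a) $\beta_T(\alpha)$ minimizes $\bar h_2(\alpha,\cdot,s_2^*)$, and $B$ contains a ball about $\beta_T(\alpha)$ whose radius does not depend on $\alpha$ or $T$. For every $\delta>0$,

$$\liminf_T\ \inf\{\bar S_2(\alpha,\beta)-s_2^*:(\alpha,\beta)\in\Theta_2,\ \|\beta-\beta_T(\alpha)\|>\delta\}>0.$$

b) Each $\mu_{2,t}$ is almost surely $C^2$ in $\beta$. For each $j$ and each compact interval $I\subset(0,\infty)$, the functions $\bar Q_j$, indexed by $T$, are equicontinuous on $\Theta_2\times I$, and $\sup_{\Theta_2\times I}\|Q_j-\bar Q_j\|=o(1)$.

c) $\bar J(\alpha,z_T(\alpha))$ has an inverse that is bounded uniformly in $\alpha$ and $T$.

d) $\xi_T(\alpha)=\Psi(\alpha,z_T(\alpha))/r_T$ is stochastically equicontinuous on $A$. In the weak mode, $\xi_T(\alpha)=O(1)$ for each $\alpha$. In the strong mode, $\xi_T(\alpha)-E\xi_T(\alpha)=O(1)$ for each $\alpha$, and $\nabla\bar h_2=E\nabla h_2$.

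The pointwise bounds in (d) are those delivered by a central limit theorem with bounded variance and by a law of the iterated logarithm.

**Proposition 2:** *Let Assumptions 1–4 hold with $A$ a single point. Suppose that $h_1(\theta_1^*,s_1^*)-M=O(r_T)$ and $s_1^*-s_2^*=O(r_T)$. Then $(\hat S_1-\hat S_2)^+=O(r_T)$. If also $(c_{2,T}-c_{1,T})/(Tr_T)\to\infty$, then $\hat k_T=1$ eventually.*

The condition asks the penalty difference to outgrow $T^{1/2}$ in the weak mode and $(T\log\log T)^{1/2}$ in the strong mode.

## 4. Model selection with nested models and unidentified parameters

Much smaller penalties suffice when model 1 contains a nearly optimal regression function of model 2. A typical case is a redundant nonlinear term: when its coefficient is zero, the parameters inside it have no effect.

**Assumption 5**

There are nonrandom $\theta_T^\circ\in\Theta_1$ and $\beta_T^\circ\in B$ such that $\mu_{1,t}(\theta_T^\circ)=\mu_{2,t}(\alpha,\beta_T^\circ)$ for all $\alpha\in A$ and $t\le T$, and

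$$\sup_{\alpha\in A}\|\beta_T(\alpha)-\beta_T^\circ\|=O(r_T).$$

**Proposition 3:** *Let Assumptions 1–5 hold. Then $(\hat S_1-\hat S_2)^+=O(r_T^2)$. Consequently:*

*(i) in the weak mode, $P(\hat k_T=1)\to1$ if $c_{2,T}-c_{1,T}\to\infty$ in probability;*

*(ii) in the strong mode, $\hat k_T\to1$ almost surely if $(c_{2,T}-c_{1,T})/\log\log T\to\infty$ almost surely.*

If the models have $p_1<p_2$ parameters, the Schwarz penalty $\frac12p_k\log T$ meets the penalty conditions of Propositions 1 and 3 in both modes.

Proposition 3 places no differentiability, identification or score condition on model 1. It therefore covers two partially unidentified models whenever Assumptions 1–5 hold. This is one form of an extension that PS mention without proof.

## 5. Application to the propositions of Preminger and Sakata

Numbering in PS refers to the 2005 version. Their arguments use three conditions that are not printed among their assumptions, and we read their statements as including them.

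1. We take $\rho(0)<M$. Otherwise the set defining the S-scale is empty.
2. We take the score variances in their assumption 5(c) to be bounded, as they are explicitly in 5′(e). Without this, the self-normalized limit theorem in 5(d) does not give the root-$T$ rate that they use. This concerns only their Propositions 1(ii) and 4(i).
3. We allow $\bar h_2$ to be differentiated under the expectation. PS do so in their equation (C.4), and implicitly when they apply a centered law of the iterated logarithm to the uncentered score. We need this only for their Propositions 2(ii), 3(ii) and 4(ii).

Our Assumptions 1, 2 and 3(a,b) then follow from their 1, 2 and 3(b,c). The table lists the assumptions of PS that give the rest.

| Here | PS, identified model 2 | PS, partially identified model 2 |
|---|---|---|
| 3(c), weak | 4(b) | 4(b) |
| 3(c), strong | 6(b) | 6′(a,d) |
| 4(a) | 3(a), 5(a) | 5′(b,c) |
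| 4(b), weak | 5(b,e,f) | 5′(d) |
| 4(b), strong | 5(b,e), 6(c) | 6′(d) |
| 4(c) | 5(c) | 5′(e) |
| 4(d), weak | 5(c,d) | 5′(e,f,g) |
| 4(d), strong | 6(a) | 6′(b,c) |

In the identified case, take $A$ to be a point and $\beta_T=\theta_2^*$, which minimizes $\bar h_2(\cdot,s_2^*)$ by Lemma 2(c). In the partially identified case, take $\beta_T(\alpha)$ to be their $\theta_{2,T}^+(\alpha)$. Their separation condition implies ours because $\bar S_2(\alpha,\beta_T(\alpha))\ge s_2^*$. Appendix C shows that $\bar J(\alpha,z_T(\alpha))$ is bounded, so it does not matter whether uniform nonsingularity is defined through inverses or determinants.

Their Propositions 1(i) and 2(i) now follow from the two modes of our Proposition 1.

Their Propositions 1(ii) and 2(ii) follow from our Proposition 2. Indeed, $h_1(\theta_1^*,s_1^*)-M$ is the last coordinate of their score for model 1 and has mean zero, so it is $O(r_T)$ by their 5(c,d) or 6(a).

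Their Propositions 3 and 4 follow from our Proposition 3, with $\theta_T^\circ=\theta_1^*$ and $\beta_T^\circ$ equal to their $\theta_{2,T}^\oplus$.

The penalty conditions are the same as theirs in every case. Their assumptions 4(a), 5′(h,i) and 6′(e) are never used.

## 6. Conclusion

On a fixed compact interval of scales, the average loss crosses the level $M$ with a slope bounded away from zero. This fact disposes of the implicit definition of the S-scale. Under the assumptions above, what remains of the consistency proof is one linearization of the score and one Taylor expansion of a sample average at a fixed scale.

## Appendix A (Definitions)

For random functions $\xi_T$ on $A$, let

$$m_T(\delta)=\sup\{\|\xi_T(\alpha)-\xi_T(\tilde\alpha)\|:\|\alpha-\tilde\alpha\|\le\delta\}.$$

In the weak mode, *stochastic equicontinuity* means that $\lim_{\delta\downarrow0}\limsup_TP(m_T(\delta)>\varepsilon)=0$ for every $\varepsilon>0$. In the strong mode, it means that $\lim_{\delta\downarrow0}\limsup_Tm_T(\delta)=0$ almost surely.

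As in PS, a sample average obeys the *law of the iterated logarithm* if it differs from its expectation by $O((T^{-1}\log\log T)^{1/2})$ almost surely. Where measurability is in question, probabilities of exceptional events are outer probabilities.

## Appendix B (Proofs)

**Proof of Lemma 1**

The function $g$ is continuous and nonincreasing, with $g(a)>M>g(b)$. Hence $S\in(a,b)$ and $g(S)=M$.

The set $C=\{x:\rho(bx/a)-\rho(x)\ge\eta\}$ is compact, and each of its points satisfies $x\ne0$ and $\rho(x)<\bar\rho$. So there is $c>0$ with $x\rho'(x)\ge c$ on $C$. If $v\in[a,b]$ and $g(v)\le M+\eta$, then

$$2\eta\le g(a)-g(v)\le E\Big[\rho\Big(\frac ba\cdot\frac Uv\Big)-\rho\Big(\frac Uv\Big)\Big]\le\eta+\bar\rho\,P(U/v\in C).$$

For such $v$ we therefore have $E[(U/v)\rho'(U/v)]\ge c\eta/\bar\rho$.

Let $s\in[a,b]$. If $g(s)\le M+\eta$, this bound holds for all $v$ between $s$ and $S$. Tonelli's theorem then gives

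$$|g(s)-M|=\Big|\int_s^SE\Big[\frac Uv\,\rho'\Big(\frac Uv\Big)\Big]\frac{dv}v\Big|\ge\frac{c\eta}{b\bar\rho}\,|S-s|.$$

If $g(s)>M+\eta$, then $|S-s|\le b\le(b/\eta)|g(s)-M|$. Take $K=(b/\eta)\max(1,\bar\rho/c)$. ∎

**Lemma 2:** *Under Assumptions 1–3 there are constants $0<a<b$ and $K$ such that, for $k=1,2$:*

*(a) Eventually, for all $\theta\in\Theta_k$ and $s\in[a,b]$, we have $S_k(\theta)\in(a,b)$ and*

$$|S_k(\theta)-s|\le K\,|h_k(\theta,s)-M|.\tag{B.1}$$

*(b) $\sup_\theta|S_k(\theta)-\bar S_k(\theta)|=o(1)$, and hence $\hat S_k-s_k^*=o(1)$.*

*(c) Eventually $\hat\theta_k$ exists, and $h_k(\theta,\hat S_k)\ge M=h_k(\hat\theta_k,\hat S_k)$ for all $\theta\in\Theta_k$.*

*The population versions of (a) and (c) hold for every $T$.*

*Proof.* By Assumption 3(a,b), there are $\varepsilon>0$, $q>M/\bar\rho$ and $L<\infty$ such that every residual $u$ satisfies $P(|u|>\varepsilon)\ge q$ and $E|u|\le L$. Using Markov's inequality for the upper bound, we get

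$$q\,\rho(\varepsilon/s)\le\bar h_k(\theta,s)\le\rho(s^{-1/2})+\bar\rho Ls^{-1/2}.$$

The left side tends to $q\bar\rho>M$ as $s\to0$, and the right side tends to $\rho(0)<M$ as $s\to\infty$. We can thus fix $a<b$ and $\eta>0$ such that $\bar h_k(\theta,a)\ge M+4\eta$ and $\bar h_k(\theta,b)\le M-2\eta$ for all $k$, $\theta$ and $T$.

Lemma 1 applies to the average of the laws of $u_{k,1}(\theta),\dots,u_{k,T}(\theta)$. It also applies to their empirical law, for all $\theta$ at once, whenever $\sup_{\Theta_k\times[a,b]}|h_k-\bar h_k|\le\eta$. By Assumption 3(c) this holds eventually, which proves (a).

For (b), put $s=\bar S_k(\theta)$ in (B.1) and use $M=\bar h_k(\theta,s)$.

For (c), put $s=S_k(\tilde\theta)$ in (B.1) and use $M=h_k(\tilde\theta,s)$. Letting $\theta\to\tilde\theta$ shows that $S_k$ is continuous, so it attains its minimum. Monotonicity in $s$ gives $h_k(\theta,\hat S_k)\ge h_k(\theta,S_k(\theta))=M$, with equality at $\hat\theta_k$. The population argument is the same, since $\bar h_k$ is continuous by bounded convergence. ∎

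**Proof of Proposition 1**

By (1) and Lemma 2, $T^{-1}(PSC_1-PSC_2)=\log(s_1^*/s_2^*)+o(1)$. For large $T$ the logarithm is at least $(s_1^*-s_2^*)/b$, which has a positive lower limit. ∎

The other two propositions share one rate estimate. Write $\hat\theta_2=(\hat\alpha,\hat\beta)$ and $\hat z=(\hat\beta,\hat S_2)$. The arrays $\bar Q_j(\alpha,z_T(\alpha))$ are uniformly bounded (Appendix C), and equicontinuity on a compact set is uniform. Hence Assumption 4(b) and (2) give

$$J(\alpha,z)=\bar J(\alpha,z_T(\alpha))+o(1),\qquad \nabla^2h_2(\alpha,z)=Q_1/s^2-Q_2/s=O(1),\tag{B.2}$$

uniformly over $\alpha\in A$ and $\|z-z_T(\alpha)\|\le\varepsilon_T$, for any possibly random $\varepsilon_T=o(1)$.

**Lemma 3:** *Let Assumptions 1–4 hold, and suppose that either $A$ is a point or Assumption 5 holds. Then $\hat z-z_T(\hat\alpha)=O(r_T)$, and eventually $\nabla h_2(\hat\alpha,\hat z)=0$.*

*Proof.* We first show that $\xi_T(\alpha)=O(1)$ for each $\alpha$. This is assumed in the weak mode. In the strong mode we must check that $E\Psi(\alpha,z_T(\alpha))=O(r_T)$.

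The first block of this mean, $-s\nabla\bar h_2$, vanishes because $\beta_T(\alpha)$ is an interior minimizer. For the last coordinate, let $\alpha^*$ be the first component of $\theta_2^*$. Lemma 2(c) gives $\bar h_2(\alpha^*,z_T(\alpha^*))=M$, which settles the case where $A$ is a point. Under Assumption 5, $\bar h_2(\alpha,\beta_T^\circ,s_2^*)$ does not depend on $\alpha$, so

$$M\le\bar h_2(\alpha,z_T(\alpha))\le\bar h_2(\alpha^*,\beta_T^\circ,s_2^*)=M+O(r_T).$$

The last step is the mean value theorem, as $\nabla\bar h_2=-\bar Q_4/s$ is bounded near $(\alpha^*,z_T(\alpha^*))$.

Next fix, for each integer $n\ge1$, a finite $1/n$-net $A_n\subset A$. Then

$$\sup_{\alpha\in A}\|\xi_T(\alpha)\|\le\max_{\alpha\in A_n}\|\xi_T(\alpha)\|+m_T(1/n).$$

The maximum is $O(1)$ for every $n$. In the weak mode, $\limsup_TP(m_T(1/n)>1)$ is arbitrarily small for large $n$. In the strong mode, almost surely some $n$ has $\limsup_Tm_T(1/n)\le1$, and only countably many net points are involved. In both modes, $\sup_\alpha\|\xi_T(\alpha)\|=O(1)$.

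Finally, Lemma 2(b) gives $\hat S_2-s_2^*=o(1)$ and $\bar S_2(\hat\theta_2)-s_2^*=o(1)$. By Assumption 4(a), $\hat z-z_T(\hat\alpha)=o(1)$, so eventually $\hat\beta$ lies inside the ball about $\beta_T(\hat\alpha)$ contained in $B$. By Lemma 2(c), $\hat\beta$ minimizes $h_2(\hat\alpha,\cdot,\hat S_2)$ with minimum value $M$. Thus $\Psi(\hat\alpha,\hat z)=0$. Integrating $J$ along the segment from $z_T(\hat\alpha)$ to $\hat z$ and using (B.2), we obtain

$$-r_T\,\xi_T(\hat\alpha)=\big[\bar J(\hat\alpha,z_T(\hat\alpha))+o(1)\big]\,\big(\hat z-z_T(\hat\alpha)\big).$$

Assumption 4(c) completes the proof. ∎

**Proof of Proposition 2**

By (B.1), eventually

$$\hat S_1\le S_1(\theta_1^*)\le s_1^*+K|h_1(\theta_1^*,s_1^*)-M|=s_1^*+O(r_T).$$

Lemma 3 gives $\hat S_2=s_2^*+O(r_T)$, so $(\hat S_1-\hat S_2)^+=O(r_T)$. Since eventually $\hat S_2>a$, equation (1) yields

$$PSC_1-PSC_2\le\frac Ta\,(\hat S_1-\hat S_2)^+-(c_{2,T}-c_{1,T}).\tag{B.3}$$

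The penalty condition makes the right side eventually negative. ∎

**Proof of Proposition 3**

By Assumption 5, $\hat S_1\le S_1(\theta_T^\circ)=S_2(\hat\alpha,\beta_T^\circ)$. Apply (B.1) at $s=\hat S_2$ and use Lemma 2(c). Eventually,

$$\hat S_1-\hat S_2\le K\big[h_2(\hat\alpha,\beta_T^\circ,\hat S_2)-h_2(\hat\alpha,\hat\beta,\hat S_2)\big].$$

By Lemma 3 and Assumption 5, both $(\hat\beta,\hat S_2)$ and $(\beta_T^\circ,\hat S_2)$ are within $O(r_T)$ of $z_T(\hat\alpha)$. The gradient $\nabla h_2(\hat\alpha,\cdot)$ vanishes at the first point, and by (B.2) the Hessian in $\beta$ is $O(1)$ on the segment joining them. By Taylor's theorem the bracket is $O(\|\beta_T^\circ-\hat\beta\|^2)=O(r_T^2)$.

Statements (i) and (ii) follow from (B.3), since $Tr_T^2$ equals $1$ in the weak mode and $\log\log T$ in the strong mode. ∎

## Appendix C (boundedness of the expected derivatives)

We show that Assumptions 1–3 and 4(a,b) imply that $q_j=\bar Q_j(\alpha,z_T(\alpha))$ is bounded uniformly in $\alpha$ and large $T$. No separate boundedness assumption is therefore needed for (B.2).

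Use the coordinate $w=1/s$, and put $w_T=1/s_2^*$, which lies in $(1/b,1/a)$ by Lemma 2. By Assumption 4(a,b), there is a fixed $\delta\in(0,1/(2b))$ with the following property. For every large $T$ there is an outcome at which, for all $\alpha$ and $j$, $Q_j(\alpha,\cdot)$ is within $1$ of $q_j$ on

$$N=\{(\beta,w):\|\beta-\beta_T(\alpha)\|\le\delta,\ |w-w_T|\le\delta\},$$

and at which the following identities hold on $N$:

$$\partial_wh_2=Q_5,\qquad \nabla h_2=-wQ_4,\qquad \partial_wQ_4=Q_3,\qquad \nabla Q_4=Q_2-wQ_1.$$

Integrate these along coordinate segments of length $\delta$. Since $0\le h_2\le\bar\rho$, the first two identities bound $q_5$ and $q_4$, and hence bound $Q_4$ on $N$. The third then bounds $q_3$. The fourth bounds $q_2-wq_1$ at $w=w_T$ and at $w=w_T+\delta$, and subtraction bounds $q_1$ and then $q_2$. All the bounds depend only on $\bar\rho$, $a$, $b$, $\delta$ and the dimension of $\beta$. ∎
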